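# Constant-factor Optimality of Expected Improvement and Decaying Gittins Indices in Log-concave Pandora's Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gittins index solves the Pandora's Box problem exactly, provided its cost multiplier is matched to the budget. Two practical alternatives are never told the budget: expected improvement per unit cost, and the Gittins index with an adaptively decaying multiplier. We ask how much more they must spend to do as well as the Bayesian-optimal policy. For independent log-concave rewards, including arbitrary Gaussians, the worst-case factor under an expected budget is $\Theta(\kappa+\beta)$. Here $\beta$ is the decay factor, and $\kappa$ measures how closely the distinct cost values are packed. Rounding the costs to powers of two therefore gives a factor that does not depend on the problem. We prove a corresponding bound on cost-adjusted regret, for every schedule that stays at or above the correct multiplier. We also treat almost-sure budgets: for an absolute constant $C$ and every $n$, ordinary expected improvement with $Cn$ evaluations is at least as good as exact $n$-step lookahead.

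## 1 Introduction

Cost-aware Bayesian optimization searches for a large value of an unknown function while paying for each evaluation. Its standard acquisition function is *expected improvement per unit cost (EIPC)* [3]. Astudillo et al. [4] showed that EIPC can obtain an arbitrarily small fraction of the optimal improvement at a given budget, even when the function values are independent Gaussians.

Motivated by this, Xie et al. [1] proposed the *Pandora's Box Gittins index (PBGI)*, which builds on Weitzman's solution of the independent problem [2]. This index has a cost multiplier $\lambda$. They proved that, under independence, every expected budget has a multiplier for which the index is Bayesian-optimal. For situations with no budget fixed in advance, they introduced *PBGI-D*, which divides the multiplier by $\beta>1$ whenever Weitzman's rule would stop. Their optimality theorem does not cover this variant. In their experiments, it is insensitive to its hyperparameters and often performs much like EIPC.

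We study the question this leaves open: *how much budget does one lose by not knowing the multiplier?* We work in the independent setting, where the right multiplier loses nothing. Both EIPC and PBGI-D are Gittins index policies with time-varying multipliers, so they can be analyzed together.

For log-concave rewards under an expected budget, the loss can be bounded without reference to the means, the variances, or the budget. What matters is the set of distinct cost values. With equal costs, the loss is a constant factor. With costs that differ by one percent, it can be arbitrarily large. Discarding information, by rounding the costs, makes it constant again.

**Contributions.** We (i) show that every multiplier schedule which stays at or above the correct value has cost-adjusted regret within a factor $O(1+\kappa)$ of optimal. We (ii) show that EIPC and PBGI-D reach the optimal value of every expected budget with $O(\kappa+\beta)$ times that budget, and that both terms are necessary. We (iii) prove a guarantee of the same kind under almost-sure budgets, when costs are uniform or no prior mean exceeds the incumbent.

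## 2 Pandora's Box with an unknown multiplier

Let $X$ be a finite set of boxes. Box $x$ has a cost $c(x)>0$ and a reward $f(x)$ with mean $m(x)$. The rewards are independent and *log-concave*, meaning that each is either constant or has a log-concave density. Gaussian, uniform, exponential and logistic rewards are examples.

A policy starts from a known incumbent $f_0^*\in\mathbb R$, such as the best value in an initial design. It opens distinct boxes $x_1,x_2,\dots$ adaptively, possibly at random, and stops at a time $T$. Write
$$f_t^*=\max\{f_0^*,f(x_1),\dots,f(x_t)\},\qquad C_t=\sum_{s\le t}c(x_s).$$
We consider the three settings of [1].

1. *Cost-per-sample.* The optimal value is $V(\lambda)=\sup\mathbb E(f_T^*-\lambda C_T)$. A policy's *cost-adjusted regret* is $\mathbb E(M-f_T^*+\lambda C_T)$, where $M=\max\{f_0^*,\max_x f(x)\}$.
2. *Expected budget.* The optimal value is $V_{\rm ebc}(B)=\sup\{\mathbb Ef_T^*:\mathbb EC_T\le B\}$.
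3. *Almost-sure budget.* The optimal value is $V_{\rm as}(B)=\sup\{\mathbb Ef_T^*:C_T\le B\text{ a.s.}\}$.

### 2.1 Index policies

Let $\operatorname{EI}(x;y)=\mathbb E(f(x)-y)_+$. For $\lambda>0$, the Gittins index $\alpha(x;\lambda)$ is the unique $g$ with $\operatorname{EI}(x;g)=\lambda c(x)$. Let $U_t$ be the set of boxes still closed after $t$ steps, and define
$$\Lambda_t=\max_{x\in U_t}\frac{\operatorname{EI}(x;f_t^*)}{c(x)},\qquad T_\lambda=\min\{t\ge0:\Lambda_t\le\lambda\},$$
with $\max\emptyset=0$. The sequence $\Lambda_t$ is non-increasing. As observed in [5], $T_\lambda$ is Weitzman's stopping rule: it is the first time at which no closed box has an index above the incumbent.

At each step $t$, an *index policy* chooses a multiplier $\lambda_t\in(0,\Lambda_{t-1}]$ based on the past. It then opens the box in $U_{t-1}$ that maximizes $\alpha(\cdot;\lambda_t)$. Ties are always broken by one fixed order on $X$, and the policy halts by time $T_0$. There are three main examples.

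- *The Gittins policy* uses $\lambda_t=\lambda$ and stops at $T_\lambda$. By Weitzman's theorem [2], it attains $V(\lambda)$. We write $W(\lambda)$ for its expected cost.
- *EIPC* uses $\lambda_t=\Lambda_{t-1}$. The largest index then equals $f_{t-1}^*$, and it is attained precisely by the maximizers of $\operatorname{EI}(x;f_{t-1}^*)/c(x)$. We denote this policy by $\pi_1$.
- *PBGI-D*, started at $\lambda_0\ge\Lambda_0$, uses the largest number of the form $\lambda_0\beta^{-j}$ that is strictly below $\Lambda_{t-1}$. We denote this policy by $\pi_\beta$.

The update in [1] divides at most once per evaluation. Our version completes the divisions before evaluating, since otherwise a large $\lambda_0$ can by itself force many useless evaluations. For every $\beta\ge1$, the policy $\pi_\beta$ satisfies
$$\Lambda_{t-1}/\beta\le\lambda_t\le\Lambda_{t-1}.\tag{1}$$

### 2.2 Existing guarantees

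The closest result is due to Xie, Cai, Terenin, Frazier and Scully [5]. They show that PBGI and EIPC, stopped by Weitzman's rule, have cost-adjusted regret no larger than that of stopping immediately. This holds under correlations, but makes no comparison with the optimal policy.

The greedy analysis of stochastic submodular maximization [6, 7] does make such a comparison. With $s$ times as many evaluations, expected improvement obtains a fraction $1-e^{-s}$ of the optimal improvement. This bound never reaches the optimal value, and the remaining gap can be much larger than the optimal regret. Approximation schemes for the expected maximum [8] leave a gap of the same kind.

Regret-like objectives have been studied through purpose-built algorithms, beginning with Goel, Guha and Munagala [9]. For minimizing over arbitrary independent variables in $\{0,\dots,m\}$, Wang, Gupta and Williams [10] come within a factor $4$ of the adaptive optimum using $O(\log\log m)$ times its budget. We assume more about the distributions, and ask whether the acquisition functions already in use reach the optimal value itself.

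## 3 The price of not knowing the multiplier

Our bounds involve one property of the cost function. Let $\mathcal C=\{c(x):m(x)>f_0^*\}$ be the set of *distinct* costs among boxes whose mean exceeds the incumbent. Define the *cost crowding*
$$\kappa=\max_{a\in\mathcal C}\ \frac1a\sum_{a'\in\mathcal C,\ a'\le a}a',$$
with $\kappa=0$ if $\mathcal C$ is empty. Uniform costs give $\kappa\le1$, and costs that are powers of two give $\kappa<2$. If the prior mean is constant and the incumbent is at least that mean, then $\kappa=0$ for every cost function.

### 3.1 Cost-per-sample and expected budget-constrained problems

We first show that overestimating the multiplier, by any amount and according to any rule, does limited harm.

**Theorem 1.** *Let $\lambda>0$, and consider an index policy with $\lambda_t\ge\lambda$ for all $t\le T_\lambda$. Then*
$$\mathbb Ef^*_{T_\lambda}\ge V(\lambda),\qquad \mathbb EC_{T_\lambda}\le(58+16\kappa)\,W(\lambda).$$
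*Stopped at $T_\lambda$, the policy has cost-adjusted regret at most $59+16\kappa$ times that of the Bayesian-optimal policy.*

This applies to EIPC for all $\lambda$ at once, and to PBGI-D for all $\lambda$ on its grid. Under an expected budget, these policies give up no reward.

**Theorem 2.** *Let $\beta\ge1$ and $B>0$. There is a random threshold $\lambda\ge0$, drawn in advance and taking at most two values, such that $\pi_\beta$ satisfies*
$$\mathbb Ef^*_{T_\lambda}\ge V_{\rm ebc}(B),\qquad \mathbb EC_{T_\lambda}\le(116+32\kappa+4\beta)\,B.$$

The budget determines only where the run is cut off, so one sequence of evaluations competes with the optimal policies for all budgets. Section 4 shows that the terms $\kappa$ and $\beta$ are both necessary. The first can nevertheless be removed by a small change to the acquisition function.

**Corollary 3.** *Compute $\pi_\beta$ and its stopping rule using the costs $\hat c(x)=2^{\lceil\log_2c(x)\rceil}$. Measured with the true costs $c$, the factor in Theorem 2 is then at most $360+8\beta$. For EIPC, the regret factor in Theorem 1 is at most $182$.*

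### 3.2 Almost-sure budgets

The experiments of [1] use almost-sure budgets. These are harder to analyze, because a policy cannot spend more on its rare unlucky runs, and those runs may account for most of the regret.

**Theorem 4.** *Let $\beta\ge1$ and $B\ge\max_xc(x)$. Suppose that either*

*(i) the costs are uniform, or*

*(ii) $m(x)\le f_0^*$ for all $x$.*

*Run $\pi_\beta$ until it halts, or until its next box would take the total cost above $(1501+4\beta(11+\log_2\beta))B$. Then its expected reward is at least $V_{\rm as}(B)$.*

Boxes that cost more than $B$ are unavailable to the benchmark, so one can delete them to meet the condition on $B$. Case (i) with $\beta=1$ says that expected improvement with $O(n)$ evaluations is at least as good as exact $n$-step lookahead. Case (ii) allows arbitrary costs and variances. It covers the equal-mean Gaussian problems on which [4] proved that EIPC has an unbounded approximation ratio, and shows that a constant factor of budget repairs all of them.

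Proofs are given in Appendix A. We have not tried to optimize the constants.

**Why a large multiplier does little harm.** An overly large multiplier makes a policy buy improvements that are small but easy to obtain. Call the cost of a step, divided by the probability that its reward exceeds its index, the step's *cost per success*. A success with an above-average overshoot forces every later step to have a larger cost per success, since a box offering a smaller one would have been opened earlier. When the index is at least the mean, log-concavity makes such overshoots common. As a result, steps with cost per success at most $b$ consume only $O(b)$ in total. The exception is boxes whose mean exceeds their index. We show that only $O(1)$ of these are opened, in expectation, for each distinct cost, and this is where $\kappa$ enters.

## 4 Examples

We now examine whether the parameters and assumptions above are needed.

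**Proposition 5.** *Fix $\beta\ge1$.*

*(a) For any costs $c_1<\dots<c_n$, there are constant rewards for which $\pi_\beta$ needs expected budget $\sum_ic_i$ to reach $V_{\rm ebc}(c_n)$. For small $\lambda$, its cost-adjusted regret is at least $\sum_ic_i/c_n$ times the optimum.*

*(b) If $\beta>2$, there is a unit-cost problem on which $\pi_\beta$, started at $\lambda_0=\Lambda_0$, needs expected budget at least $\beta/3$ to reach $V_{\rm ebc}(1)$.*

*(c) Without (i) or (ii), no factor depending only on $\beta$ suffices in Theorem 4, even when $\kappa<2$.*

*(d) Without log-concavity, no constant factor suffices for $\pi_1$ in Theorem 2, even with unit costs.*

*Proof.* (a) Assume $n\ge2$. Let $\delta=\min_i(c_{i+1}-c_i)$ and $0<\varepsilon<\delta/(\beta c_n)$. Take $f_0^*=-1$, $f(i)=-\varepsilon^i$ for $i<n$, and $f(n)=0$. The indices are $\alpha(i;\lambda)=f(i)-\lambda c_i$.

Suppose exactly the boxes $1,\dots,i-1$ are open. Box $n$ gives $\Lambda_{i-1}\ge\varepsilon^{i-1}/c_n$, so (1) yields $\lambda_i\delta>\varepsilon^i$. Hence box $i$ has the largest index, and the boxes are opened in order. Reaching $V_{\rm ebc}(c_n)=0$ requires opening all of them almost surely. For small $\lambda$ we have $T_\lambda=n$, so the cost-adjusted regret is $\lambda\sum_ic_i$. Opening only box $n$ gives $\lambda c_n$.

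(b) Take $f_0^*=0$, one box with constant reward $1$, and $N\ge\beta$ boxes uniform on $[4-4\beta,4]$. The uniform boxes have $\operatorname{EI}(x;0)=2/\beta$ and $\operatorname{EI}(x;1)>1/\beta$, so $\lambda_0=1$. While one of them is closed and the incumbent is below $1$, the multiplier is $1/\beta$ and their index exceeds $1$. The constant box is therefore opened last, if at all. An expected budget $B'$ yields reward at most $2B'/\beta+B'/N\le3B'/\beta$, whereas $V_{\rm ebc}(1)\ge1$.

(c) Take $f_0^*=0$, one box with constant reward $1$ and cost $1$, and $N$ boxes uniform on $[0,1]$ with cost $\eta<1/(8\beta)$. Then $\kappa=1+\eta$ and $V_{\rm as}(1)=1=M$. With positive probability, all the uniform rewards are at most $1/2$. On this event, (1) gives $\lambda_t>1$ while a uniform box remains, so the constant box is opened last. No budget below $N\eta$ suffices.

(d) Start from (a), with costs in $[2,3]$. Replace box $i$ by $N\ge n$ unit-cost boxes, each worth $f(i)$ with probability $1/c_i$ and $-1$ otherwise. Their expected improvement equals the EIPC value of the original box. Until some type is exhausted, $\pi_1$ therefore climbs through the values in order, so reaching $0$ takes at least $n$ steps. Trying only type $n$ shows that $V_{\rm ebc}(3)\ge-(2/3)^N$. For large $N$, matching this requires reaching $0$ with probability at least $1/2$, at expected cost at least $n/2$. ∎

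Applying (a) to the initial segment of a cost set that attains the maximum in the definition of $\kappa$ gives a factor of $\kappa$. The dependence on $\kappa$ is thus sharp, up to a constant, for every non-empty cost set $\mathcal C$. For instance, $n$ distinct costs in $[1,1.01]$ allow a factor of at least $n/1.01$.

## 5 Conclusion

We viewed EIPC and PBGI-D as Gittins index policies with data-dependent multipliers, and determined the order of the extra expected budget they need in log-concave Pandora's Box. After rounding the costs, knowing the correct multiplier is worth at most a constant factor. A similar conclusion holds for almost-sure budgets under either condition of Theorem 4. All of our proofs use independence, and we make no claim about correlated priors. Extending the results to that setting, and finding the best constants, remain open.

## A Proofs

Write $S_x(y)=\mathbb P(f(x)>y)$ for the prior tail of box $x$. Fix an index policy, and let $\mathcal F_t$ be generated by its random seed and its first $t$ observations. For step $t$, define the $\mathcal F_{t-1}$-measurable quantities
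$$g_t=\alpha(x_t;\lambda_t),\qquad p_t=S_{x_t}(g_t),\qquad b_t=\frac{c(x_t)}{p_t}.$$
Thus $b_t$ is the cost per success. The definition of an index policy gives
$$g_t\ge f_{t-1}^*,\qquad \operatorname{EI}(x;g_t)\le\lambda_tc(x)\ \text{ for }x\in U_{t-1},\ \text{ with equality at }x_t.\tag{2}$$
In particular,
$$\mathbb E(f_t^*-f_{t-1}^*\mid\mathcal F_{t-1})\ge\lambda_tc(x_t).\tag{3}$$
We call step $t$ *exploratory* if $m(x_t)\le g_t$, and *exploitative* otherwise. A box with constant reward can only be opened in an exploitative step.

### A.1 Log-concave rewards

We use the fact that a log-concave density has a log-concave distribution function and a log-concave tail [11]. Parts (a) and (b) below are classical [11, 12].

**Lemma 6.** *Let $\xi$ have a log-concave density, mean $m$, distribution function $F$ and tail $S$. Write $I(g)=\mathbb E(\xi-g)_+$, and let $u(g)=I(g)/S(g)$ where $S(g)>0$.*

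*(a) $F(m)\ge1/e$ and $S(m)\ge1/e$.*

*(b) The function $u$ is non-increasing.*

*(c) If $g<m$, then $S(g+I(g))\ge1/4$.*

*(d) If $g\ge m$ and $S(g)>0$, then $I(g+u(g))\ge I(g)/7$.*

*Proof.* The variables $F(\xi)$ and $S(\xi)$ are uniform, so Jensen's inequality for $\log F$ and $\log S$ gives (a). For (b), write $u(g)=\int_0^\infty S(g+v)/S(g)\,dv$. The integrand is non-increasing in $g$.

For (c), let $p=S(g)\ge1/e$. Jensen's inequality, applied to $\max(\xi,g)$, gives
$$\log S(g+I(g))\ge(1-p)\log p+\int_0^p\log v\,dv=\log p-p\ge-1-\tfrac1e>\log\tfrac14.$$

For (d), write $u=u(g)$ and $F(g)=e^{-h}$, where $0<h\le1$. Given $\xi>g$, the variable $F(\xi)$ is uniform on $[e^{-h},1]$. Since the logarithm lies above its chords,
$$\log F(g+u)\ge\mathbb E(\log F(\xi)\mid\xi>g)\ge-h/2.$$
Concavity of $\log F$ then gives $F(g+wu)-F(g)\ge e^{-h}wh/2$ for $w\in[0,1]$. Given $\xi>g$, the variable $\xi-g-u$ has mean zero, so its positive and negative parts have equal means. Therefore
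$$I(g+u)=u\int_0^1\big(F(g+wu)-F(g)\big)\,dw\ge\frac{uhe^{-h}}4=\frac{h\,I(g)}{4(e^h-1)}\ge\frac{I(g)}{4(e-1)}\ge\frac{I(g)}7.\qquad∎$$

### A.2 Two policies on the same rewards

We run a second, *reference* policy on the same realization of $f$, with its own random seed. Let $O$ be the set of boxes it opens, $c(O)$ their total cost, and $Z\ge f_0^*$ its final reward. Let $\mathcal G_t$ be generated by $\mathcal F_t$ together with the entire run of the reference policy. Call step $t$ *fresh* if $x_t\notin O$.

Under any adaptive procedure, the rewards not yet observed remain independent with their prior laws. Running the reference policy and then the index policy is one such procedure. Hence, on a fresh step, $f(x_t)$ has its prior law given $\mathcal G_{t-1}$.

**Lemma 7.** *Let $\sigma$ be a stopping time of $(\mathcal F_t)$.*

*(a) $\mathbb EZ\le\mathbb Ef_\sigma^*+\mathbb E(\Lambda_\sigma c(O))$.*

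*(b) Suppose $c(O)\le B$. Let $z\ge f_\sigma^*$ and $\theta\ge0$ be $\mathcal F_\sigma$-measurable, with $1-S_x(z)\ge e^{-\theta c(x)}$ for all $x\in U_\sigma$. Then $\mathbb P(Z\le z\mid\mathcal F_\sigma)\ge e^{-\theta B}$.*

*Proof.* Condition on $\mathcal F_\sigma$, so that the boxes outside $U_\sigma$ have constant rewards of at most $f_\sigma^*$. We have
$$Z-f_\sigma^*\le\sum_{x\in U_\sigma}\mathbf 1_{x\in O}\,(f(x)-f_\sigma^*)_+.$$
The event $x\in O$ does not depend on $f(x)$, and (a) follows.

For (b), follow the reference run. Consider the indicator that all rewards seen so far are at most $z$, multiplied by $\exp(\theta\cdot\text{cost so far})$. This is a submartingale. It starts at $1$ and ends at no more than $e^{\theta B}\mathbf 1_{Z\le z}$. ∎

### A.3 The total cost of easy improvements

The next lemma is the main ingredient in all three theorems.

**Lemma 8.** *Let $\sigma$ be a stopping time of $(\mathcal G_t)$, and let $b\ge0$ be $\mathcal G_\sigma$-measurable. Let $J$ be the total cost of the fresh steps $t>\sigma$ with $b_t\le b$. Then*
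$$\mathbb E(J\mid\mathcal G_\sigma)\le(14+4\kappa)\,b.$$
*If $\kappa\le1$ and $b>0$, then also $\mathbb P(J\ge s\mid\mathcal G_\sigma)\le2^{1-s/(37b)}$ for all $s\ge0$.*

*Proof.* Condition on $\mathcal G_\sigma$, and call the steps that contribute to $J$ *counted*. Each counted step has $c(x_t)\le b_t\le b$.

*Part I: exploratory steps.* On counted exploratory steps, put $\zeta_t=(f(x_t)-g_t)_+/\lambda_t$. On all other steps, put $\zeta_t=0$. Let $\tau_t=\max_{s\le t}\zeta_s$, with $\tau_0=0$. We claim that
$$b_t\ge\tau_{t-1}\quad\text{for every step }t.\tag{4}$$
Indeed, suppose $s<t$ and $\zeta_s>0$. Box $x_t$ was closed at step $s$, and $g_t\ge f(x_s)>g_s$. By (2),
$$\lambda_sc(x_t)\ge\operatorname{EI}(x_t;g_s)\ge p_t(g_t-g_s)\ge p_t\lambda_s\zeta_s,$$
which proves (4).

At step $t$, the mean overshoot is $\operatorname{EI}(x_t;g_t)/p_t=\lambda_tb_t$. On a counted exploratory step, (4) and Lemma 6(d) therefore give
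$$\mathbb E(\tau_t-\tau_{t-1}\mid\mathcal G_{t-1})\ge\mathbb E\big((\zeta_t-b_t)_+\mid\mathcal G_{t-1}\big)=\frac{\operatorname{EI}(x_t;g_t+\lambda_tb_t)}{\lambda_t}\ge\frac{c(x_t)}7.$$
So these steps have expected total cost at most $7\,\mathbb E\tau_\infty$, where $\tau_\infty$ is the final value.

Next, $\tau_\infty\le b+\sum_t(\zeta_t-b)_+$. Counted steps have $b_t\le b$, so Lemma 6(b) gives
$$\mathbb E\big((\zeta_t-b)_+\mid\mathcal G_{t-1}\big)\le b\,\mathbb P(\zeta_t>b\mid\mathcal G_{t-1}).$$
At most one step has $\zeta_t>b$, because by (4) no later step is counted. Hence $\mathbb E\tau_\infty\le2b$, and exploratory steps contribute at most $14b$.

*Part II: exploitative steps.* Let step $t$ be fresh and exploitative. By (2), every closed box $x$ with $c(x)=c(x_t)$ satisfies
$$m(x)\le g_t+\operatorname{EI}(x;g_t)\le g_t+\operatorname{EI}(x_t;g_t).\tag{5}$$
With conditional probability at least $1/4$, the reward $f(x_t)$ is at least the right-hand side. This follows from Lemma 6(c), and is immediate for a constant reward. When it happens, no later exploitative step has the same cost.

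Each cost value therefore accounts for at most $4$ fresh exploitative steps in expectation. The costs of counted exploitative steps lie in $\mathcal C\cap(0,b]$, whose elements sum to at most $\kappa b$. These steps contribute at most $4\kappa b$.

*Part III: the tail.* If $\kappa\le1$, Markov's inequality shows that the counted cost reaches $36b$ with probability at most $1/2$. When it first does so, it is at most $37b$. Restarting at that stopping time and iterating gives $\mathbb P(J\ge37bj)\le2^{-j}$ for all integers $j\ge0$. ∎

### A.4 Cost-per-sample and expected budget-constrained problems

**Proof of Theorem 1.** Take the Gittins policy for $\lambda$ as the reference policy. Lemma 7(a) gives $\mathbb Ef_{T_\lambda}^*\ge\mathbb EZ-\lambda W(\lambda)=V(\lambda)$.

To bound the cost, fix a step $t\le T_\lambda$ and let $a=\alpha(x_t;\lambda)$. Then $a>f_{t-1}^*$. If $\lambda_t>\lambda$, this holds because $a>g_t$. If $\lambda_t=\lambda$, it holds because $\Lambda_{t-1}>\lambda$.

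Let $P$ be the set of boxes in $U_{t-1}$ that precede $x_t$ in the reference policy's order. We claim that
$$\mathbb P(f(x)\ge a\mid\mathcal F_{t-1})\le c(x)/b_t\qquad\text{for }x\in P.\tag{6}$$
If $\lambda_t=\lambda$, then $P$ is empty. Otherwise, (2) and the inequality $\operatorname{EI}(x;a)\ge\lambda c(x)$ give
$$\frac{(a-g_t)\,\mathbb P(f(x)\ge a\mid\mathcal F_{t-1})}{c(x)}\le\frac{\operatorname{EI}(x;g_t)-\operatorname{EI}(x;a)}{c(x)}\le\lambda_t-\lambda.$$
At the same time,
$$\lambda_t-\lambda=\frac{\operatorname{EI}(x_t;g_t)-\operatorname{EI}(x_t;a)}{c(x_t)}\le\frac{a-g_t}{b_t}.$$
Together, these prove (6).

If $x_t\notin O$, the reference policy found a reward of at least $a$ before reaching $x_t$. The box containing it lies in $P$, because $a>f_{t-1}^*$. Let $O'$ be the longest initial segment of the reference run whose cost is at most $b_t/2$. Given $\mathcal F_{t-1}$, the event $x\in O'$ does not depend on $f(x)$. By (6),
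$$\mathbb P\big(x_t\notin O,\ c(O)\le b_t/2\mid\mathcal F_{t-1}\big)\le\sum_{x\in P}\mathbb P(x\in O'\mid\mathcal F_{t-1})\,\frac{c(x)}{b_t}\le\frac12.$$
So, with conditional probability at least $1/2$, either $x_t\in O$, or step $t$ is fresh and $b_t\le2c(O)$. Multiply by $c(x_t)$, sum over $t\le T_\lambda$, and apply Lemma 8 with $\sigma=0$ and $b=2c(O)$. This yields
$$\tfrac12\,\mathbb EC_{T_\lambda}\le W(\lambda)+2(14+4\kappa)\,W(\lambda),$$
which is the stated bound.

Finally, the optimal cost-adjusted regret is $\rho=\mathbb EM-V(\lambda)\ge\lambda W(\lambda)$. That of our policy is at most $\rho+\lambda\,\mathbb EC_{T_\lambda}\le(59+16\kappa)\rho$. ∎

**Proof of Theorem 2.** Put $K=58+16\kappa$. If $\beta>1$, let $\gamma$ be the smallest power of $\beta$ that is at least $2$. If $\beta=1$, let $\gamma=2$ and $\lambda_0=1$. In both cases $2\le\gamma\le2\beta$, and Theorem 1 applies to $\pi_\beta$ at every $\lambda$ in $\Gamma=\{\lambda_0\gamma^j:j\in\mathbb Z\}$. We will use weak duality, namely
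$$V_{\rm ebc}(B)\le V(\lambda)+\lambda B.\tag{7}$$

If $W(\lambda)\le2B$ for all $\lambda\in\Gamma$, stop at $T_0$. The reward is then $M$. The expected cost is at most $2KB$, by Theorem 1 and monotone convergence.

Otherwise, since $W$ vanishes for large $\lambda$, some $\mu\in\Gamma$ satisfies $W(\mu)\le2B<W(\mu/\gamma)$. Then $\mathbb EC_{T_\mu}\le2KB$. Evaluating the Gittins policy for $\mu/\gamma$ at the multiplier $\mu/\gamma^2$, and using (7), gives
$$V(\mu/\gamma^2)\ge V(\mu/\gamma)+\frac\mu\gamma\Big(1-\frac1\gamma\Big)2B\ge V_{\rm ebc}(B).\tag{8}$$

For $\lambda\in\{\mu,\mu/\gamma\}$, let $D_\lambda$ be the expected cost spent between $T_\lambda$ and $T_{\lambda/\gamma}$. If both values are at most $\gamma B$, stop at $T_{\mu/\gamma^2}$. By Theorem 1 and (8), the expected reward is at least $V_{\rm ebc}(B)$.

If not, take the largest $\lambda\in\{\mu,\mu/\gamma\}$ with $D_\lambda>\gamma B$. Using an independent coin, stop at $T_{\lambda/\gamma}$ with probability $\gamma B/D_\lambda$, and at $T_\lambda$ otherwise. The steps after $T_\lambda$ have expected cost $\gamma B$ and multipliers of at least $\lambda/\gamma$. By (3) and Theorem 1, the expected reward is at least $V(\lambda)+\lambda B$, which suffices by (7).

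In every case, the expected cost is at most $2KB+2\gamma B\le(116+32\kappa+4\beta)B$. ∎

**Proof of Corollary 3.** We have $c\le\hat c\le2c$, and $\hat c$ has $\kappa<2$. Passing from $c$ to $\hat c$ at most doubles any policy's expected cost and cost-adjusted regret, and passing back increases neither. Apply Theorems 1 and 2 to $\hat c$, the latter with budget $2B$. ∎

### A.5 Almost-sure budgets

Assume the hypotheses of Theorem 4, so that $\kappa\le1$. In case (i), rescale so that $c\equiv1$ and $B\ge1$. We may assume $c(X)\ge2B$, since otherwise the policy runs to $T_0$ and obtains $M$. Let the reference policy be optimal for the almost-sure budget $B$, so that $c(O)\le B$ and $\mathbb EZ=V_{\rm as}(B)$.

We will compare the remaining expected improvement of $\pi_\beta$ with the value of extra budget,
$$\Delta=V_{\rm as}(3B)-V_{\rm as}(B).$$
The link between the two is a capped form of EIPC:
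$$\psi(x;z)=\int_z^\infty\min\Big\{\frac{S_x(y)}{c(x)},\frac1B\Big\}\,dy,\qquad \ell(z)=\max\big\{v:\ c(\{x:\psi(x;z)\ge v\})\ge2B\big\}.$$
Both functions are non-negative and non-increasing in $z$. The boxes with $\psi(x;z)>\ell(z)$ have total cost less than $2B$.

**Lemma 9.** *$B\,\mathbb E\ell(Z)\le3\Delta$.*

*Proof.* After the reference policy stops, open a set $Q\subseteq\{x:\psi(x;Z)\ge\ell(Z)\}\setminus O$ with $B\le c(Q)\le2B$. Such a set exists because no box costs more than $B$. The resulting policy spends at most $3B$.

Let $w(y)=\sum_{x\in Q}\min\{S_x(y),c(x)/B\}$, so that $w\le2$. Given the reference run, the expected gain is
$$\int_Z^\infty\Big(1-\prod_{x\in Q}(1-S_x(y))\Big)dy\ge\int_Z^\infty\big(1-e^{-w(y)}\big)\,dy\ge\frac13\int_Z^\infty w(y)\,dy\ge\frac{B\,\ell(Z)}3.\qquad∎$$

Let $N(s)$ be the first time at which $C_t\ge s$ or $\Lambda_t=0$. Note that $C_{N(s)}\le s+B$.

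**Lemma 10.** *For $N=N(1500B)$, the policy $\pi_\beta$ satisfies $\mathbb E\Lambda_N\le57\beta\,\mathbb E\ell(Z)$.*

*Proof.* We consider only steps $t\le N$. By (1), each has $\lambda_t\ge\Lambda_N/\beta$. Let $E$ be the event that exploratory steps cost at least $750B$ in total, and let $E'$ be the corresponding event for exploitative steps. If $\Lambda_N>0$, then $E$ or $E'$ occurs.

*Part I: the event $E$.* For an exploratory step, put $z_t=g_t+\lambda_tb_t$. We need two estimates:
$$\psi(x_t;z_t)\ge\frac{\lambda_t}7\min\Big\{1,\frac{b_t}B\Big\},\qquad \mathbb P(Z\le z_t\mid\mathcal F_{t-1})\ge e^{-2B/b_t}.\tag{9}$$
The first follows from Lemma 6(d), because $S_{x_t}(y)/c(x_t)\le1/b_t$ for $y\ge g_t$.

For the second, (2) and Markov's inequality give $S_x(z_t)\le c(x)/b_t$ for every closed box. Lemma 6(a) also gives $S_x(z_t)\le1-1/e$. In case (i), this is because $c(x)/b_t=p_t$, and in case (ii), it is because $z_t\ge m(x)$. Hence $1-S_x(z_t)\ge e^{-2c(x)/b_t}$, and Lemma 7(b) applies.

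For $k\ge0$, let $A_k$ be the set of exploratory steps with $b_t\ge2^{-k}B$, and put $L_k=\max_{t\in A_k}\ell(z_t)$. Let $E_k$ be the part of $E$ on which $k$ is the smallest index such that the steps in $A_k$ cost at least $2B$. The events $E_k$ partition $E$.

On $E_k$, let $z=\min_{t\in A_k}z_t$. By (9), every box opened at a step in $A_k$ has $\psi(x;z)\ge2^{-k}\Lambda_N/(7\beta)$. These boxes cost at least $2B$, so $\ell(z)$ satisfies the same lower bound. Thus
$$\Lambda_N\le7\beta\,2^kL_k\qquad\text{on }E_k.\tag{10}$$

Fix $k$ and $v\ge0$. Let $\sigma$ be the first step in $A_k$ with $\ell(z_\sigma)>v$, so that $\{\sigma<\infty\}=\{L_k>v\}$. Then $\sigma-1$ is a stopping time of $(\mathcal F_t)$. Since $Z\le z_\sigma$ implies $\ell(Z)>v$, (9) gives
$$\mathbb P(D)\le e^{2^{k+1}}\,\mathbb P\big(D,\ \ell(Z)>v\big)\qquad\text{for all }D\in\mathcal F_{\sigma-1}\text{ with }D\subseteq\{\sigma<\infty\}.\tag{11}$$
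For $k=0$, taking $D=\{\sigma<\infty\}$ and integrating over $v$ gives $\mathbb EL_0\le e^2\,\mathbb E\ell(Z)$.

Now let $k\ge1$, and call a step *easy* if $b_t\le2^{1-k}B$. On $E_k$, minimality of $k$ shows that easy steps cost at least $748B$. If also $\sigma<\infty$, they cost at least $374B$ either before $\sigma$ or from $\sigma$ onward.

Steps that are not fresh cost at most $B$ in total. So, by Lemma 8, the easy steps after any stopping time of $(\mathcal G_t)$ cost at least $374B$ with conditional probability at most
$$2^{1-373\cdot2^k/74}\le\varepsilon_k:=2\cdot32^{-2^k}.$$
For the first alternative, apply (11), and then this bound conditionally on $\mathcal G_0$, which determines $Z$. For the second, apply this bound at time $\sigma-1$, and then (11). Each alternative has probability at most $e^{2^{k+1}}\varepsilon_k\,\mathbb P(\ell(Z)>v)$. Integrating over $v$ and using $e^2<8$, we obtain
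$$\mathbb E(L_k\mathbf 1_{E_k})\le4^{1-2^k}\,\mathbb E\ell(Z).$$
Combining these estimates with (10) gives
$$\mathbb E(\Lambda_N\mathbf 1_E)\le7\beta\Big(e^2+\sum_{k\ge1}2^k\,4^{1-2^k}\Big)\mathbb E\ell(Z)\le56\beta\,\mathbb E\ell(Z).$$

*Part II: the event $E'$.* This event is empty in case (ii), so assume $c\equiv1$. For an exploitative step, put $d_t=\operatorname{EI}(x_t;m(x_t))$ and $z_t=m(x_t)+d_t$. Inequality (5) does not require freshness, and it gives
$$m(x)\le g_t+\lambda_t=\mathbb E\big(\max\{f(x_t),g_t\}\mid\mathcal F_{t-1}\big)\le z_t\qquad\text{for }x\in U_{t-1}.\tag{12}$$
Since $B\ge1$, Lemma 6(d) at $g=m(x_t)$ gives
$$\psi(x_t;z_t)\ge\frac{\operatorname{EI}(x_t;z_t)}B\ge\frac{d_t}{7B}.\tag{13}$$
For a constant reward, (13) holds because $d_t=0$.

Let $\sigma$ be the $\lceil750B\rceil$-th exploitative step, so that $E'=\{\sigma<\infty\}$. Let $z$ be the minimum of $z_t$ over exploitative steps $t\le\sigma$, which is $\mathcal F_{\sigma-1}$-measurable. By (12), every box in $U_{\sigma-1}$ has mean at most $z$. Moreover, $f_{\sigma-1}^*\le g_\sigma<m(x_\sigma)\le z$. Lemmas 6(a) and 7(b) give $\mathbb P(Z\le z\mid\mathcal F_{\sigma-1})\ge e^{-B}$. Therefore
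$$\mathbb E(\Lambda_N\mathbf 1_{E'})\le e^B\,\mathbb E\big(\Lambda_{\sigma-1}\mathbf 1_{E'}\mathbf 1_{Z\le z}\big).\tag{14}$$

Call an exploitative step *ordinary* if it is fresh and $\psi(x_t;Z)\le\ell(Z)$. This property is $\mathcal G_{t-1}$-measurable, and at most $3B$ exploitative steps lack it. Let $s<t$ be the first two ordinary steps. On $E'$, both precede $\sigma$. If in addition $Z\le z$, then (13) gives $d_s,d_t\le7B\,\ell(Z)$.

Applying (12) at steps $t$ and $s$, and using $g_t\ge f(x_s)$, we find
$$\lambda_t\le m(x_t)+d_t-g_t\le m(x_s)-f(x_s)+d_s+d_t.$$
Let $\eta=(m(x_s)-f(x_s))_+/d_s$, with $0/0=0$. Then $\mathbb E(\eta\mid\mathcal G_{s-1})\le1$. On $E'\cap\{Z\le z\}$, we have
$$\Lambda_{\sigma-1}\le\beta\lambda_t\le7\beta B\,\ell(Z)\,(2+\eta).$$

The event $E'$ requires at least $747B-1$ fresh exploitative steps after step $s$. By Part II of the proof of Lemma 8, each of them ends all exploitative steps with conditional probability at least $1/4$. Hence $\mathbb P(E'\mid\mathcal G_s)\le(3/4)^{745B}$. Substituting into (14) gives
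$$\mathbb E(\Lambda_N\mathbf 1_{E'})\le21\beta Be^B(3/4)^{745B}\,\mathbb E\ell(Z)\le\beta\,\mathbb E\ell(Z).$$
Adding the two parts proves the claim. ∎

To finish, we apply the usual greedy contraction argument [6, 7] to the larger budget $3B$.

**Proof of Theorem 4.** For $j\ge0$, define
$$N_j=N\big((1500+j(3\beta+1))B\big),\qquad R_j=V_{\rm as}(3B)-\mathbb Ef_{N_j}^*.$$
Lemma 7(a), applied to an optimal policy for budget $3B$, gives $R_j\le3B\,\mathbb E\Lambda_{N_j}$. By Lemmas 9 and 10, it follows that $R_0\le513\beta\Delta$.

Unless $\Lambda_{N_{j+1}}=0$, the policy spends at least $3\beta B$ between $N_j$ and $N_{j+1}$. It does so with multipliers of at least $\Lambda_{N_{j+1}}/\beta$. By (3),
$$R_j-R_{j+1}\ge3B\,\mathbb E\Lambda_{N_{j+1}}\ge R_{j+1}.$$
Thus $R_j\le2^{-j}\cdot513\beta\Delta$. Taking $j=\lceil\log_2(513\beta)\rceil\le11+\log_2\beta$ gives $R_j\le\Delta$, which says that $\mathbb Ef_{N_j}^*\ge V_{\rm as}(B)$. Finally,
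$$C_{N_j}\le\big(1501+j(3\beta+1)\big)B\le\big(1501+4\beta(11+\log_2\beta)\big)B,$$
so the run in the theorem lasts at least until $N_j$. ∎
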